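\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mc}{\mathcal}
\newcommand{\K}{\mathcal K}
\newcommand{\Sp}{\mathrm{Sp}}

\begin{document}

\begin{frontmatter}

\title{Inverting the discrete curl by free and flat collapses: a good tree exists for every straight tetrahedral mesh, but not for every triangulated ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The recursive algorithm of Pitassi, Ghiloni and Specogna for discrete vector potentials discards the faces of a dual spanning tree and then pivots only on edges incident to one or two basis elements.
These pivots are called free and flat collapses, and a general linear solver is called if they stall.
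Free collapses alone can finish on a triangulated ball exactly when it is collapsible.
We ask whether, once flat collapses are allowed, every mesh has a tree for which the elimination finishes.
The answer is yes for meshes of straight tetrahedra filling a connected 3-manifold in $\R^3$, whatever its topology.
It is no for triangulated balls in general.
We construct balls on which every tree and every order of collapses leave a residual system of linear size.
More generally, for every $q$ there is a ball on which no Gaussian elimination of the faces, with pivots of any degree, can finish while keeping each face in at most $q$ basis elements.
The obstruction is homological: it is a surface of large genus with few triangles, placed in the ball by a generic symplectic matrix.
Finally, we give quasi-uniform straight meshes of the cube on which the tree produced by uniformly random collapses leaves a residual system of linear size with probability tending to one.
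\end{abstract}

\end{frontmatter}

\section{Introduction}

In this paper we study how far the discrete curl operator can be inverted by the two cheapest steps of Gaussian elimination.
Let $\K$ be a mesh of a domain of $\R^3$ and let $\mathbb C$ be its face-edge incidence matrix.
Given an array $\bm i$ in the range of $\mathbb C$, a discrete vector potential is a solution of
\begin{equation}
\mathbb C\bm h=\bm i .
\label{main}
\end{equation}

Tree-cotree techniques \cite{WF} try to solve \eqref{main} by substitution alone, and they may fail to terminate \cite{DS}.
Pitassi, Ghiloni and Specogna \cite[Section 4.2]{PGS} identified the cause: a triangulated ball has a tree for which substitution terminates if and only if it is collapsible.
This property can fail even for straight tetrahedra, because such a mesh may contain a knotted spanning edge \cite{Bing64,Goodrick,BLknots}.

The remedy proposed in \cite{PGS} is a recursion with two kinds of pivots.
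After the faces of a dual spanning tree have been discarded, an edge is eliminated when it is incident to one basis element (a \emph{free} collapse) or to two (a \emph{flat} collapse).
These are linear-algebra counterparts of the two reduction rules of Karp and Sipser \cite{KS}.
If neither applies, the remaining system goes to a general solver.
This never happened in the experiments of \cite{PGS}, not even on a ball with one hundred knots.

It is then natural to ask whether anything is left of the obstruction.
\emph{Does every mesh have a tree for which free and flat collapses finish the elimination?}
We answer this question and obtain three results.

Firstly, the answer is yes for every mesh of straight tetrahedra filling a connected 3-manifold in $\R^3$ (Corollary~\ref{straight}).
With a suitable tree, every order of collapses finishes.
More generally, this holds for every connected 3-manifold subcomplex of a collapsible triangulated ball (Theorem~\ref{positive}).
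In particular, the knot type of a spanning edge is never an obstruction.

Secondly, and this is our main result, the answer is no for triangulated balls in general, whose tetrahedra may have to be bent to fit in $\R^3$ (Theorem~\ref{negative}).
There are balls on which the recursion stalls for every tree, leaving a fixed fraction of the equations.
The same construction rules out a much wider class of eliminations.
Free and flat collapses keep every face in at most one basis element.
For each $q$ we find a ball on which any elimination that finishes, whatever its pivots, must at some stage have a face in more than $q$ basis elements.
The ball can be chosen so that this persists through any prescribed number of barycentric subdivisions.

Thirdly, the tree must be chosen with care even on straight meshes.
On suitable quasi-uniform meshes of the cube, collapsing the volumes uniformly at random leaves a residual system of linear size, except with exponentially small probability (Theorem~\ref{random}).

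Let us compare these results with earlier work.
Chillingworth \cite{Chill} proved that straight triangulations of convex bodies in $\R^3$ are collapsible.
Black, Maxwell, Nayyeri and Winkelman \cite{BMNW} and Black and Nayyeri \cite{BN} solve linear systems on subcomplexes of collapsible complexes by computing in the larger complex.
We borrow their hypothesis, but we use the larger complex only to select a tree, and the elimination takes place in $\K$.
The classical obstructions to collapsibility come from knots with few edges \cite{Bing64,Goodrick,BZ,BLknots}.
They concern free collapses, and we know of no earlier obstruction that survives flat collapses for every tree.
Ours combines the symplectic description of Heegaard gluings, used for instance by Dunfield and Thurston \cite{DT}, with a parameter count in the spirit of Valiant's proof that generic matrices are rigid \cite{Valiant}.
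The third result is an analogue, for flat collapses, of a theorem of Adiprasito, Benedetti and Lutz on random free collapses \cite{ABL}; see also \cite{PS}.

Section~\ref{notation} fixes the notation and Section~\ref{collapses} describes the eliminations.
The three results are proved in Sections~\ref{sec_straight}, \ref{sec_negative} and~\ref{sec_random}.
Their limits are discussed in Section~\ref{conclusions}.

\section{Notation}
\label{notation}

A \emph{mesh} $\K$ is a regular cell decomposition, with polyhedral cells, of a compact connected piecewise linear (PL) 3-manifold with boundary in $\R^3$.
Its cells are called vertices, edges, faces and volumes.
A \emph{triangulation} is a mesh that is combinatorially a simplicial complex.
It is \emph{straight} if each cell is a Euclidean simplex.
Every abstract triangulated 3-ball becomes a mesh through a PL homeomorphism onto a cube.
We refer to \cite{RS} for elementary facts on subdivisions and collars.

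Chains and homology have real coefficients.
The coefficient of a cell $\sigma$ in a chain $x$ is $x(\sigma)$, and the \emph{support} of $x$ is the set of cells with nonzero coefficient.
The chain $x|_A$ agrees with $x$ on the set of cells $A$ and vanishes elsewhere.
The row of $\mathbb C$ indexed by a face $f$ lists the coefficients of $\partial f$.

An \emph{interior} face lies in two volumes and a \emph{boundary} face in one.
We orient the volumes coherently and the boundary faces outwards.
Thus, for a 3-chain $p$ and an interior face $f$, the number $\partial p(f)$ is, up to sign, the difference of the values of $p$ on the two sides of $f$.
Each edge of $\partial\K$ lies in exactly two boundary faces $b,b'$.
Their contribution to the coefficient of that edge in $\partial x$ is $\pm(x(b)-x(b'))$.

The \emph{dual graph} has a node for each volume, a node $\infty$ for the exterior, and an arc for each face.
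A \emph{dual tree} $T$ is the set of faces of a spanning tree of this graph.
Dual trees are exactly the sets of faces removed when all volumes are collapsed through free faces.

If $\K$ is a ball, the \emph{spine} left by these collapses is a contractible 2-complex containing all edges.
Hence for every 1-cycle $z$ there is a unique 2-chain $\Phi(z)$ such that
\begin{equation}
\partial\Phi(z)=z,\qquad \Phi(z)|_T=0 .
\label{fill}
\end{equation}
The map $\Phi$ is linear.

\section{Free and flat collapses}
\label{collapses}

\subsection{Eliminations and runs}

Consider a finite family of 2-chains.
The \emph{degree} of an edge $e$ is the number of members $\xi$ with $\partial\xi(e)\neq0$.
The \emph{overlap} of the family is the largest number of members whose supports contain a common face.

\begin{definition}[Elimination]
An \emph{elimination} from a dual tree $T$ maintains a family of 2-chains, called \emph{rows}.
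Initially the rows are the faces outside $T$.
A step chooses a \emph{pivot} edge $e$ and a row $\xi$ with $\partial\xi(e)\neq0$, replaces every other row $\xi'$ by
\begin{equation}
\xi'-\frac{\partial\xi'(e)}{\partial\xi(e)}\,\xi ,
\label{step}
\end{equation}
and discards $\xi$.
The elimination \emph{finishes} when every edge has degree zero.
\end{definition}

A finished elimination solves \eqref{main} by back substitution.
By induction, after pivoting on a set $D$ of edges the rows form a basis of
\begin{equation}
Z_D=\{x\in C_2(\K)\mid x|_T=0,\ (\partial x)|_D=0\}.
\label{ZD}
\end{equation}
On a ball no nonzero element of $Z_D$ is a cycle, so an elimination finishes exactly when no row is left.

\begin{definition}[Run]
A step is a \emph{free collapse} if its pivot has degree one and a \emph{flat collapse} if its pivot has degree two.
A \emph{run} is an elimination that performs free and flat collapses for as long as possible.
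A run that does not finish \emph{stalls}.
\end{definition}

An execution of Algorithms 2 and 3 of \cite{PGS}, with degrees counted among the current unmatched basis elements, chooses a dual tree and then performs a run.
The recursive calls divide the run into consecutive stages, and the linear solver is called exactly when the run stalls.

A free collapse deletes a row, and a flat collapse replaces two rows by one combination of them.
Therefore \emph{the overlap is at most one throughout a run}.

\subsection{Stable families}

The following notion plays the role that stopping sets play in iterative decoding \cite{Di}.

\begin{definition}[Stable family]
A family of nonzero 2-chains is \emph{stable} for $T$ if its members vanish on $T$, their supports are pairwise disjoint, and no edge has degree one or two.
\end{definition}

\begin{lemma}
\label{stable}
A stable family for $T$ lies in the span of the rows at every stage of every run from $T$.
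Consequently, all runs from $T$ end with the same span, and they finish if and only if every stable family consists of cycles.
\end{lemma}

\begin{proof}
Initially the family lies in $Z_\emptyset$.
Suppose it lies in $Z_D$.
Since the rows have disjoint supports, each member is a combination of rows supported inside its own support.
Different members therefore use different rows.
It follows that the degree of an edge with respect to the family is at most its degree with respect to the rows.
For the next pivot $e$, the former is at most two, hence zero.
So the family lies in $Z_{D\cup\{e\}}$.
The remaining assertions follow because the rows left by a run form a stable family.
\end{proof}

Thus the tree alone decides whether a run finishes.
We call $T$ \emph{good} if it does.

\section{The case of straight tetrahedra}
\label{sec_straight}

\subsection{Construction of the tree}

Let the triangulation $\K$ be a subcomplex of a collapsible triangulated ball $\widehat\K$, and fix a collapse of $\widehat\K$ to a vertex.
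The faces removed together with volumes form a dual tree $\widehat T$ of $\widehat\K$.
Let $(e_1,f_1),\dots,(e_N,f_N)$ be the edge-face pairs, in order of removal.
Number the remaining edges of $\widehat\K$ as $e_{N+1},e_{N+2},\dots$ in any way.
Since an edge is free when it is removed with a face, for every $j$ we have
\begin{equation}
e_j\subset f\quad\Longrightarrow\quad f\in\widehat T\ \text{ or }\ f=f_i\text{ for some }i\le j .
\label{order}
\end{equation}

Scan the interior faces of $\K$, first those in $\widehat T$ and then the others by increasing index.
Keep a face if its two volumes are not yet connected through kept faces.
The kept faces, together with one arbitrary boundary face $b_0$ of $\K$, form a dual tree $T$ of $\K$.
Since $\widehat T$ has no cycle, every interior face of $\K$ that lies in $\widehat T$ lies in $T$.

Join two boundary faces of $\K$ if they share an edge $e_i$ with $i<j$.
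We call the resulting connected components \emph{$j$-patches}.

\begin{lemma}
\label{patch}
Suppose that $f_j$ is an interior face of $\K$ outside $T$ and that $e_j$ lies in $\partial\K$.
Then the two boundary faces containing $e_j$ belong to the same $j$-patch.
\end{lemma}

\begin{proof}
Call them $b,b'$, and let $S$ be the sum of the faces in the $j$-patch of $b$.
Then $\partial S(e_i)=0$ for $i<j$.
Solving along $\widehat T$, starting from $\infty$, we find a 3-chain $p$ of $\widehat\K$ such that $x=S-\partial p$ vanishes on $\widehat T$.
Since $\partial x=\partial S$, induction with \eqref{order} shows that $x$ vanishes on $f_1,\dots,f_{j-1}$.

The chain $S$ vanishes on the interior faces of $\K$.
Hence $p$ has equal values on the two sides of every interior face scanned before $f_j$.
Because $f_j$ was not kept, its two volumes are connected through such faces.
Therefore $\partial p(f_j)=0$, and so $x(f_j)=0$.
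By \eqref{order}, $x$ vanishes on all faces containing $e_j$.
Thus $\partial S(e_j)=0$, which forces $b'$ to belong to the patch.
\end{proof}

\subsection{The tree is good}

\begin{theorem}
\label{positive}
Let $\K$ be a triangulation of a compact connected 3-manifold that is a subcomplex of a collapsible triangulated ball, and let $T$ be the dual tree constructed above.
\begin{enumerate}
\item[(a)] Every run from $T$ finishes.
\item[(b)] There is also an elimination from $T$ that first pivots along an acyclic matching of boundary edges with boundary faces, with no restriction on degrees, and then finishes by free collapses alone.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider a stable family.
We prove by induction on $j$ that each member $\eta$ vanishes on the interior faces containing $e_j$ and satisfies $\partial\eta(e_j)=0$.
Lemma~\ref{stable} then gives the claim.

By \eqref{order}, an interior face containing $e_j$ and different from $f_j$ either lies in $T$ or contains an earlier edge.
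All members vanish on such a face.

Suppose that $f_j$ exists, is an interior face of $\K$, and lies in the support of a member.
Then $f_j\notin T$.
By the induction hypothesis, every member has equal coefficients on two boundary faces sharing an earlier edge, so it is constant on each $j$-patch.
By Lemma~\ref{patch}, the boundary faces contribute zero to $\partial\eta(e_j)$ for every member $\eta$.
Hence $e_j$ has degree exactly one, contrary to stability.

So all members vanish on all interior faces containing $e_j$.
At most two boundary faces contain $e_j$, and the supports are disjoint.
The degree of $e_j$ is therefore at most two, hence zero.

(b) Let $D$ consist of the boundary edges $e_j$ whose two boundary faces lie in different $j$-patches.
These edges form a spanning forest of the adjacency graph of the boundary faces, and those of index less than $j$ span the $j$-patches.
Choose a root in each component, with $b_0$ among the roots.
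Match every other boundary face with the edge leading to its parent.
This matching is acyclic, and we pivot along it, parents first.

The remaining rows lie in $Z_D$.
Those that come from roots are supported on $\partial\K$ and are constant on its components, so they are cycles.
The others have the form $f_j+y_j$, where $f_j$ is an interior face outside $T$ and $y_j$ is supported on $\partial\K$.
By \eqref{order}, $f_j$ contains no edge of index less than $j$.
Thus $\partial y_j$ vanishes on the edges of $D$ of index less than $j$, and $y_j$ is constant on each $j$-patch.
With Lemma~\ref{patch}, this gives $\partial y_j(e_i)=0$ for all $i\le j$.
Consequently $\partial(f_j+y_j)$ vanishes on $e_1,\dots,e_{j-1}$ and has coefficient $\pm1$ on $e_j$.
Taken by increasing $j$, these rows are removed by free collapses.
\end{proof}

\begin{corollary}
\label{straight}
Every straight triangulation of a compact connected 3-manifold in $\R^3$ has a dual tree satisfying (a) and (b).
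\end{corollary}

\begin{proof}
A finite complex of Euclidean simplices in $\R^3$ is a subcomplex of a triangulation of $\R^3$ by Euclidean simplices \cite[Section I.2]{Bing83}.
Intersect this triangulation with a tetrahedron containing $\K$ in its interior.
Cone each resulting convex cell outside $\K$ from an interior point, by increasing dimension.
We obtain a straight triangulation of a tetrahedron having $\K$ as a subcomplex.
It is collapsible by Chillingworth's theorem \cite{Chill}, and Theorem~\ref{positive} applies.
\end{proof}

Part (b) says that two successive acyclic matchings of 1-chains suffice on a straight mesh, whereas one suffices on a ball only if it is collapsible.
It is a counterpart of the observation in \cite{PGS} that one recursive call was always enough, although our first matching is chosen differently.
Iterated matchings on general complexes are studied in \cite{DW,height}.

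\section{The case where no tree is good}
\label{sec_negative}

\subsection{Informal description of the obstruction}

Let $F$ be a closed surface of genus $g$ inside a ball.
Its homology is the direct sum of the classes that bound inside and the classes that bound outside.
At each stage of an elimination, the rows cut out a subspace of $H_1(F)$.
We shall see that this subspace always respects the direct sum and that it shrinks to zero one dimension at a time.

If only $O(g)$ faces meet $F$ along an edge, rows of bounded overlap produce only a family of subspaces with $O(g)$ parameters.
For a subspace of dimension $g/2$, respecting a generic direct sum imposes a number of conditions of order $g^2$.
For large $g$ the elimination cannot get past this dimension.

\subsection{Traces on a surface}

Let $\K$ be a triangulated ball with a dual tree $T$.
Let $\K^+$ be a subcomplex in the interior of $\K$ that is a connected 3-manifold with connected boundary $F$.
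We call it the \emph{inside} of $F$, and we write $\K^-$ for the closure of its complement.
Set
\[
L^\pm=\ker\big(H_1(F)\to H_1(\K^\pm)\big).
\]
The Mayer--Vietoris sequence gives $H_1(F)=L^+\oplus L^-$.
A subspace $V$ of $H_1(F)$ is \emph{split} if
\[
V=(V\cap L^+)\oplus(V\cap L^-).
\]

Let $E^-$ be the set of edges of $\K^-$, including those of $F$, and let $E^+$ be the set of all other edges.
For a 2-chain $x$, let $x^+$ be its restriction to the faces of $\K^+$, and put $x^-=x-x^+$.
Thus $x^\pm$ is a chain of $\K^\pm$.
The \emph{trace} of $x$ is the 1-chain $\tau x=(\partial x^+)|_F$.
All faces containing an edge of $E^+$ lie in $\K^+$, so
\begin{equation}
\partial x^+=\tau x+(\partial x)|_{E^+},\qquad
\partial x^-=-\tau x+(\partial x)|_{E^-}.
\label{trace}
\end{equation}
In particular,
\begin{equation}
(\partial x)|_{E^\pm}=0\quad\Longrightarrow\quad \tau x\text{ is a cycle and }[\tau x]\in L^\pm .
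\label{sides}
\end{equation}

For a space $P$ of 2-chains we define
\[
V(P)=\{[\tau x]\mid x\in P,\ \tau x\text{ is a cycle}\}\subset H_1(F).
\]
If $P'$ has codimension at most one in $P$, then $V(P')$ has codimension at most one in $V(P)$.

Let $\Sigma$ be the set of faces of $\K^+$ that have an edge in $F$.
The trace of $x$ depends only on $x|_\Sigma$, so $V(P)$ depends only on the restriction of $P$ to $\Sigma$.

\begin{lemma}
\label{split}
For every set $D$ of edges, $V(Z_D)$ is split.
Moreover, $L^+\subset V(Z_\emptyset)$.
\end{lemma}

\begin{proof}
Let $x\in Z_D$ and suppose that $\tau x$ is a cycle.
By \eqref{trace}, both chains $z^\pm=(\partial x)|_{E^\pm}$ are cycles.
They vanish on $D$, so their fillings $\Phi(z^\pm)$ belong to $Z_D$.
Uniqueness in \eqref{fill} gives $x=\Phi(z^+)+\Phi(z^-)$.
By \eqref{sides}, the traces of $\Phi(z^-)$ and $\Phi(z^+)$ are cycles with classes in $L^+$ and $L^-$, respectively.
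Both classes lie in $V(Z_D)$ and their sum is $[\tau x]$.
This proves the first assertion.

Now let $z$ be a cycle of $F$ with $[z]\in L^+$, and put $x=\Phi(z)\in Z_\emptyset$.
By \eqref{sides}, $[\tau x]\in L^+$.
By \eqref{trace}, $z-\tau x=\partial x^-$.
Hence $[z]-[\tau x]\in L^+\cap L^-=0$.
\end{proof}

\subsection{Generic surfaces stop the elimination}

\begin{definition}[Generic surface]
A space of 2-chains supported on $\Sigma$ is \emph{$q$-sparse} if it is spanned by a family of overlap at most $q$.
The surface $F$ is \emph{$q$-generic} if there is an integer $k$ with $1\le k\le\dim L^+$ such that, for every $q$-sparse space $P$, the space $V(P)$ is not a split subspace of dimension $k$.
\end{definition}

This definition does not involve the tree.

\begin{lemma}
\label{obstruction}
Suppose that a triangulated ball contains $m$ surfaces that are $q$-generic and have disjoint insides.
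Then an elimination from any dual tree has at least $m$ rows as long as its overlap has never exceeded $q$.
\end{lemma}

\begin{proof}
Let $\emptyset=D_0\subset\dots\subset D_t$ be the successive sets of pivots, and assume that the overlap is at most $q$ at each of the stages $0,\dots,t$.
Fix one of the surfaces and its integer $k$, and put $V_j=V(Z_{D_j})$.

The restriction of $Z_{D_j}$ to $\Sigma$ is $q$-sparse, and $V_j$ is split by Lemma~\ref{split}.
Thus $\dim V_j\neq k$ for $j\le t$.
On the other hand, $\dim V_0\ge\dim L^+\ge k$, and each step lowers the dimension by at most one.
Hence $\dim V_t>k$.

Delete the rows of stage $t$ one at a time.
At some point the remaining rows span a space $P\subset Z_{D_t}$ with $\dim V(P)=k$.
The restriction of $P$ to $\Sigma$ is still $q$-sparse, so $V(P)$ is not split.
In particular it is not contained in $L^+$.
There is therefore $x\in Z_{D_t}$ such that $\tau x$ is a cycle with $[\tau x]\notin L^+$.

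By \eqref{trace} and \eqref{sides}, $z=(\partial x)|_{E^+}$ is a nonzero cycle.
It lies in the inside of the surface and vanishes on $D_t$, so $\Phi(z)\in Z_{D_t}$.
The $m$ surfaces give $m$ such cycles with disjoint supports.
Their fillings are linearly independent, and hence $\dim Z_{D_t}\ge m$.
\end{proof}

\subsection{Construction of generic surfaces}

We use the following facts on semialgebraic sets \cite[Sections 2.2, 2.8 and 9.3]{BCR}.
Sets and maps defined by first-order formulas over $\R$ are semialgebraic.
Semialgebraic maps do not increase dimension.
The dimension of the domain of such a map is at most the dimension of its target plus the largest dimension of a fibre.
Finally, a semialgebraic set has the same dimension as its Zariski closure.
We identify a subspace with its orthogonal projector, so that Grassmannians are algebraic sets.

\begin{lemma}
\label{count}
Let $g=2k\ge2$ and let $\R^{2g}=L_0^+\oplus L_0^-$, with both summands of dimension $g$.
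Let $\mc V$ be a semialgebraic set of $k$-dimensional subspaces with $\dim\mc V\le k^2$.
Then there is $\varphi\in\Sp(2g,\Z)$ such that no $\varphi V$ with $V\in\mc V$ is split with respect to $L_0^+\oplus L_0^-$.
\end{lemma}

\begin{proof}
Write $G=\Sp(2g,\R)$ and let $\omega$ be the symplectic form.
The set $\mc S$ of split subspaces of dimension $k$ satisfies
\[
\dim\mc S=\max_{a+b=k}\big(a(g-a)+b(g-b)\big)\le\tfrac32k^2 .
\]

Let $V$ be any subspace of dimension $k$, with basis $v_1,\dots,v_k$.
By Witt's extension theorem, $G$ acts transitively on the independent tuples $(w_1,\dots,w_k)$ such that $\omega(w_i,w_j)=\omega(v_i,v_j)$ for all $i,j$.
Given $w_1,\dots,w_i$, the vector $w_{i+1}$ ranges over a nonempty open subset of an affine space of dimension $2g-i$.
These tuples therefore form a set of dimension $4k^2-k(k-1)/2$.
Those spanning a given subspace form a set of dimension at most $k^2$.
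So the orbit of $V$ has dimension at least $\frac52k^2+\frac k2$, and its stabilizer has at least this codimension in $G$.

Consider
\[
I=\{(\varphi,V)\in G\times\mc V\mid\varphi V\in\mc S\}
\]
and the map $I\to\mc V\times\mc S$ sending $(\varphi,V)$ to $(V,\varphi V)$.
Its nonempty fibres are cosets of stabilizers.
Hence
\[
\dim I\le k^2+\tfrac32k^2+\dim G-\tfrac52k^2-\tfrac k2<\dim G .
\]
The projection of $I$ to $G$ thus lies in a proper algebraic subset of $G$.
The group $\Sp(2g,\Z)$ is Zariski dense in $G$ by Borel's density theorem \cite{Borel}, so it has an element outside this subset.
\end{proof}

\begin{theorem}
\label{negative}
For all integers $q\ge1$ and $r\ge0$ there is a triangulated ball $\mc B$ with the following property.
Let $\K$ be obtained by at most $r$ barycentric subdivisions from a triangulated ball that contains $m\ge1$ copies of $\mc B$ as subcomplexes with disjoint interiors.
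Then an elimination from any dual tree of $\K$ has at least $m$ rows as long as its overlap has never exceeded $q$.
In particular, every run on $\K$ stalls with at least $m$ rows.
\end{theorem}

\begin{proof}
First, we build the surface.
Choose an integer $k\geq1$ such that
\begin{equation}
4q\cdot24^r(96k+8)\le k^2,
\label{choice}
\end{equation}
and put $g=2k$.
Let $F$ be a connected sum of $g$ copies of the seven-vertex torus.
It has $12g+2$ triangles.
Fix an integral symplectic basis of $H_1(F)$.

Second, we build a collar.
Given a subdivision $F'$ of $F$, triangulate $|F|\times[-1,1]$ as follows.
Put $F$ at level $0$ and $F'$ at levels $\pm1$.
Then, for the simplices $\sigma$ of $F$ by increasing dimension, cone each of the prisms $\sigma\times[-1,0]$ and $\sigma\times[0,1]$ from an interior point.
Write $c_\sigma$ for the apex in $\sigma\times[0,1]$.

In the upper half, the volumes containing an edge of $F$ are the joins $f*c_f$ and $e*c_e*c_f$, where $f$ is a triangle of $F$ and $e$ is an edge of $f$.
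They form a complex $\mc N$ with $4(12g+2)=96k+8$ volumes, and \emph{this complex does not depend on $F'$}.
For $0\le i\le r$, let $\Sigma_i$ be the set of faces of the $i$-th barycentric subdivision of $\mc N$ that have an edge in $|F|$.
By \eqref{choice}, $q|\Sigma_i|\le k^2$.

Third, we count parameters.
The trace of a chain supported on $\Sigma_i$ is the restriction of its boundary to $|F|$, so it is already defined.
Let $\mc V$ be the set of all $k$-dimensional spaces $V(P)\subset H_1(F)$, where $P$ is a $q$-sparse space of chains supported on some $\Sigma_i$.
A family of overlap at most $q$ on $\Sigma_i$ has at most $k^2$ nonzero coefficients in total.
After discarding zero members, there are finitely many possibilities for the positions of these coefficients.
For each possibility, $V(P)$ is a semialgebraic function of their values.
Hence $\mc V$ is semialgebraic and $\dim\mc V\le k^2$.

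Fourth, we place the surface in a ball.
Let $W$ be a polyhedral handlebody of genus $g$ in the interior of a cube, and let $W'$ be the closure of its complement in the cube.
Fix a PL homeomorphism $\psi:|F|\to\partial W$.
Let $L_0^+$ and $L_0^-$ be the kernels of the induced maps from $H_1(F)$ to $H_1(W)$ and $H_1(W')$.
They are complementary and have dimension $g$.
Take $\varphi$ from Lemma~\ref{count}.
Every element of $\Sp(2g,\Z)$ is induced by a homeomorphism of the surface \cite[Theorem 6.4]{FM}, which may be taken PL.
Let $\theta$ be such a homeomorphism for $\varphi$.

Triangulate the cube so that $W$ is a subcomplex and $\psi\circ\theta$ is a simplicial isomorphism from some subdivision $F'$ of $F$ onto $\partial W$.
Cut along $\partial W$ and insert the collar, attaching level $1$ to $W$ and level $-1$ to $W'$, both by $\psi\circ\theta$.
The union of the two ends is an induced subcomplex of the collar, so the result $\mc B$ is a simplicial complex.
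Inserting a collar does not change the PL homeomorphism type, so $\mc B$ is a ball.

The surface $F$ at level $0$ has inside $W\cup(|F|\times[0,1])$, and $L^\pm=\varphi^{-1}L_0^\pm$.
By the choice of $\varphi$, no element of $\mc V$ is split.
In the $i$-th barycentric subdivision of $\mc B$, the set $\Sigma$ of this surface is $\Sigma_i$.
The surface is therefore $q$-generic for each $i\le r$.

Finally, suppose that $\mc B$ is a subcomplex of a larger ball.
The inside of $F$, the set $\Sigma$ and the space $L^+$ do not change.
The space $L^-$ can only grow, and it remains a complement of $L^+$, so it does not change either.
Thus $\K$ contains $m$ surfaces that are $q$-generic and have disjoint insides, and Lemma~\ref{obstruction} applies.
The last assertion follows because runs have overlap at most one.
\end{proof}

For $q=1$ and $r=0$ the proof only needs $|\Sigma_0|\le k^2$.
The set $\Sigma_0$ consists of the faces $f$, $e*c_e$ and $e*c_f$, so $|\Sigma_0|=66g+11$, and genus $266$ suffices.

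\begin{corollary}
\label{linear}
There are a constant $\gamma>0$ and arbitrarily large triangulated balls of uniformly bounded vertex degree on which every run, from every dual tree, stalls with at least $\gamma n$ rows, where $n$ is the number of volumes.
\end{corollary}

\begin{proof}
The ball $\mc B$ has two disjoint boundary triangles, on opposite sides of the cube.
Glue $m$ copies of $\mc B$ in a chain along these triangles and apply Theorem~\ref{negative}.
\end{proof}

Straight edges and planar faces are not enough for Corollary~\ref{straight}.

\begin{corollary}
There is a mesh of the cube with Euclidean triangles as faces and with polyhedral, not necessarily convex, volumes that has no good tree.
\end{corollary}

\begin{proof}
Map $\mc B$ onto the cube by a homeomorphism that is linear on the simplices of a subdivision.
Keep the volumes of $\mc B$ and use the subdivision on the 2-skeleton.
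A dual tree $T$ of this mesh contains at most one piece of each face of $\mc B$, and the faces so selected form a dual tree of $\mc B$.
Subdivide the rows left by a run on $\mc B$ from that tree.
Pieces of old edges keep their degrees, and all other edges have degree zero.
We obtain a nonempty stable family for $T$ whose members are not cycles, and Lemma~\ref{stable} applies.
\end{proof}

\section{The random choice of the tree}
\label{sec_random}

In \cite{PGS} the tree is obtained by collapsing the volumes in random order.
We consider the uniform version of this strategy \cite{BLrandom}.
At each step, one chooses uniformly among the pairs formed by a remaining volume and one of its free faces.

\begin{theorem}
\label{random}
There are a constant $\gamma>0$ and a quasi-uniform sequence of straight triangulations of the unit cube, with $n\to\infty$ volumes, having the following property.
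With probability at least $1-e^{-\gamma n}$, every run from the tree chosen by the uniform strategy stalls with at least $\gamma n$ rows.
\end{theorem}

\begin{proof}
Take a ball $\mc B$ from Theorem~\ref{negative}, a dual tree of $\mc B$, its spine $X$, and the nonempty family of rows left by a run.
Embed $\mc B$ piecewise linearly in the interior of the unit cube.
Choose a straight triangulation $\mc Q$ of the cube that contains a subdivision of $\mc B$, and let $c$ be its number of volumes.
As in the previous proof, the subdivided rows have disjoint supports in $X$ and give no edge degree one or two.
Since $X$ is contractible, its complement in the open cube is connected by Alexander duality.
Any two volumes of $\mc Q$ are therefore connected through interior faces outside $X$.

Divide the unit cube into $\ell^3$ equal blocks.
Fill them with scaled copies of $\mc Q$, so that adjacent blocks are mirror images.
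This gives a quasi-uniform sequence of straight triangulations with $n=c\ell^3$.
Call a block \emph{spared} if the random tree contains no face of its copy of $X$.
The families in the spared blocks together form a stable family.
By Lemma~\ref{stable}, every run leaves at least as many rows as there are spared blocks.

Whenever the volumes of a block take part in some free pair, they take part in one whose face is outside $X$.
Indeed, if no volume of the block has been removed, its free faces lie on its boundary.
Otherwise, by connectivity, some removed volume and some remaining volume of the block share a face outside $X$, and this face is free.

We now realize the strategy using independent uniform variables $U_{b,i}\in[0,1]$, where $b$ is a block and $1\le i\le c$.
At each step, first use separate randomness to select a block, with probability proportional to its number of free pairs.
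If $b$ is selected for the $i$-th time, list its free pairs starting with one whose face is outside $X$.
Then choose among them by dividing $[0,1]$ into equal intervals and locating $U_{b,i}$.
There are at most $4c$ pairs in the list.
Hence $b$ is spared whenever $U_{b,i}<1/(4c)$ for all $i$.

These events are independent for different blocks, and each has probability $p=(4c)^{-c}$.
By the Chernoff bound, at least $p\ell^3/2$ of them occur with probability at least $1-e^{-p\ell^3/8}$.
The theorem follows with $\gamma=p/(8c)$.
\end{proof}

These meshes are collapsible by Chillingworth's theorem, so the failure is due entirely to the choice of the tree.
The constant given by the proof is extremely small, and there is no conflict with the experiments of \cite{PGS}.

\section{Conclusions}
\label{conclusions}

Free and flat collapses suffice to invert the discrete curl on every straight tetrahedral mesh of a connected 3-manifold in $\R^3$, provided that the dual tree is suitably chosen.
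They do not suffice on all triangulated balls, and neither does any elimination of uniformly bounded overlap.
For triangulated balls in general, the linear solver in the algorithm of \cite{PGS} cannot be removed by any rule for choosing the tree or the order of collapses.

Our lower bounds concern the size of the residual system and the overlap of the rows.
They are not lower bounds on the time needed to solve \eqref{main}.
The ball of Theorem~\ref{negative} comes from a density argument, and we have not estimated its size.
Moreover, pivots of degree three can increase the overlap, so the theorem does not rule them out.
We do not know whether some fixed bound on the degree of the pivots suffices for all triangulated balls.

\end{document}
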